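# A Fixed Refresh Order Can Cost $k$-SVRG a Factor $k$, Reshuffling Only a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-SVRG method of Raj and Stich minimizes an average of $n=k\ell$ functions and refreshes $\ell$ snapshot points after every $\ell$ stochastic steps. Its analysis needs the refreshed indices to be drawn anew each time. The variant that performed best in their experiments, $k_2$-SVRG, instead follows one random permutation per epoch, and its analysis was left open.

We study how much of this randomness can be removed, for convex $L$-smooth components with a $\mu$-strongly convex average. With a fresh permutation in every epoch, we prove linear convergence for step sizes of order $1/(L+\mu n)$, for all $k$. With a fixed order, we prove it for step sizes of order $1/(kL+\mu n)$. Our main result is that this factor $k$ is necessary when the inner loops are long, namely when $\ell$ is large and $\ell\ge k^{120}$. For every step size between $5000/(kL)$ and $1/(2\mu\ell)$, we construct a problem on which, with probability at least $1/2$, the iterates keep 90% of their initial distance to the solution for $\exp(\Omega(\ell^{1/120}))$ steps. This happens although every step uses an unbiased gradient estimate.

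## 1 Introduction

We consider finite-sum problems

$$x^\star:=\arg\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Throughout, each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa:=L/\mu$.

Variance reduced methods such as SVRG [9] and SAGA [1] attach a *snapshot point* to every component. They make two kinds of choices: which component to use in the next step, and which snapshots to refresh. The first choice is random so that the step is unbiased. The reason for randomizing the second is less clear, because the step is unbiased whatever the snapshots are.

The $k$-SVRG method of Raj and Stich [16] separates these two choices. We use it to show that randomness in the refresh order can matter, and that one permutation per epoch supplies enough of it.

| refresh order | stored snapshots | safe step size | source |
|---|---|---|---|
| independent sets | random number | $c/(L+\mu n)$ | [16] |
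| reshuffled every epoch | at most $2k$ | $c/(L+\mu n)$ | Theorem 1 |
| fixed | at most $k$ | $c/(kL+\mu n)$ | Theorem 2 |

*Table 1: Step sizes that guarantee linear convergence, where $c$ denotes an absolute constant. By Theorem 3, the factor $k$ in the last row is necessary when $\ell=n/k$ is large and $\ell\ge k^{120}$.*

### 1.1 Independent, Reshuffled and Fixed Refreshing

**Independent refreshing** ($k$-SVRG-V2) draws $\ell$ indices after each inner loop. The new snapshot is independent of the components that receive it, and the proof in [16] relies on this.

**Reshuffled refreshing** ($k_2$-SVRG) splits $[n]$ into $k$ random blocks in every epoch and refreshes them in turn. This caps the memory, but independence is lost. For instance, the last block of an epoch is determined by the earlier ones. Raj and Stich propose this variant as a heuristic and list its analysis as future work.

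**Fixed refreshing** reuses the same blocks in the same order. It looks like the natural next improvement. It needs only $k$ snapshots and no table of indices, each refresh can read contiguous data, and every snapshot is replaced after exactly one epoch.

### 1.2 Contributions

- **A lower bound for fixed orders.** For $k\ge2$, large $\ell$ and step sizes $\eta\le1/(2\mu\ell)$, a fixed order can stall for $\exp(\Omega(\ell^{1/120}))$ steps unless $\eta=O(1/(L\min\{k,\ell^{1/120}\}))$. A matching guarantee shows that this is tight for $k\le\ell^{1/120}$.
- **The full rate for $k_2$-SVRG.** For every $k$, it has complexity $O((n+\kappa)\log(1/\epsilon))$, like the variants analyzed in [16].
- **Shuffling once is not enough.** The stall persists for a random order that is drawn once. This extension uses exponential dimension and occurs at an exponentially small error.

The constants and the exponent 120 are not optimized. The lower bound limits what can be proved in the worst case, and it does not predict behavior at practical problem sizes.

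**Outline.** Section 2 explains the ideas and Section 3 defines the algorithm. Section 4 states the results, which are proved in Appendices A and B.

### 1.3 Related Work

The closest work is [16], which builds on Hofmann et al. [8]. Later analyses cover random loop lengths [10], averaged snapshots without restarts [17], general estimators [3], and block snapshots with a randomly chosen block [22]. The snapshot methods treated there either refresh all components together, or give each component a fixed chance of being refreshed whatever the past. Neither holds for the two orders studied here.

Another line of work runs the *steps* of a variance reduced method in shuffled or cyclic order [11, 13, 18, 21]. The difficulty there is bias, which is absent in our setting. A worst-case gap between cyclic and random order is also known for coordinate descent [19]. Oracle lower bounds for finite sums [4, 14, 20] apply to whole classes of methods and do not separate these two refresh orders.

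Our proof for reshuffling couples two runs that use the same samples, as in stability arguments [5, 12]. It compares averages over sampled and unsampled components in the spirit of [18], and it halves the remaining time repeatedly, as in [7]. Our example uses the Huber function [6] and a token that circulates on a ring, as in Dijkstra's protocols [2].

## 2 Why the Refresh Order Matters

Let $\theta_i$ be the snapshot of $f_i$ and $\alpha_i:=\nabla f_i(\theta_i)$. We call $\alpha=(\alpha_1,\dots,\alpha_n)$ the *table*, although it is not stored. A step has the form

$$x_{t+1}=x_t-\eta\big(\nabla f_{i_t}(x_t)-\alpha_{i_t}+\bar\alpha\big),\qquad \bar\alpha:=\frac1n\sum_i\alpha_i,\tag{2}$$

where the $i_t$ are independent and uniform in $[n]$.

The error $f(x)-f(x^\star)$ is a sum of nonnegative contributions of the components. Refreshing a block at $x$ turns that block's share of the error into noise in later steps. A random block has share $1/k$ in expectation. If the block that is due always carried the whole error, the noise would be $k$ times larger.

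Our example achieves this with fixed convex functions, in three parts.

1. **Moving the error is almost free.** A noise-driven vector $b$ is split as $b\approx\sum_jV_j$, and block $j$ pays $\|V_j\|$. All splits into nonnegative multiples of $b$ have the same total cost. A tiny penalty therefore decides which block pays.
2. **The table tells which block is due.** Each refresh stores the parity of the epoch. The noise in (2) displays these parities, and the place where they change controls the penalty.
3. **Averaging exposes a steep gradient.** Each component has a steep affine piece that the sampled gradients almost never see. The direction of $b$ keeps changing, so the *average* of the iterates lands on this piece.

Reshuffling prevents this because the set of remaining components is new in every epoch. The iterate cannot move far enough within one epoch to adapt to that set.

### 2.1 Notation

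We assume $n=k\ell$. A *loop* has $\ell$ steps and an *epoch* has $k$ loops. For a table we write $|\alpha|^2:=\frac1n\sum_i\|\alpha_i\|^2$, and we set $\alpha_i^\star:=\nabla f_i(x^\star)$. We also use

$$D(x,z):=\langle\nabla f(x)-\nabla f(z),\,x-z\rangle\ge0 .$$

## 3 The Algorithm

> **Algorithm 1.** Set $\theta_i=x_0$ for all $i$. In every epoch:
>
> 1. Take an ordered partition $P_0,\dots,P_{k-1}$ of $[n]$ into blocks of size $\ell$.
> 2. For $m=0,\dots,k-1$:
>    - perform $\ell$ steps (2);
>    - let $\tilde x^m=\sum_t\omega_tx_t$ be the weighted average of the $\ell$ points at which these steps started;
>    - set $\theta_i=\tilde x^m$ for $i\in P_m$, and update $\bar\alpha$.

As in [16], the weights in a loop sum to one and are proportional to $(1-\eta\mu)^{\ell-1},\dots,(1-\eta\mu),1$. We always have $\eta\mu\ell\le1/2$, and we use only the consequence

$$0\le\omega_t\le2/\ell .\tag{3}$$

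Our results therefore also cover uniform averaging. We distinguish three variants.

**Reshuffled.** Each epoch uses an independent, uniformly random partition. This is $k_2$-SVRG as described in [16, Section 3].

**Fixed.** All epochs use the same given partition.

**Shuffled once.** All epochs use the same uniformly random partition.

In each case an epoch costs $O(n)$ gradient computations.

## 4 Theoretical Analysis

### 4.1 Upper Bounds

**Lyapunov Function.** If $x$ and $\alpha$ are the iterate and the table after $e$ epochs, let

$$\mathcal L^e:=\|x-x^\star\|^2+3\eta^2n\,|\alpha-\alpha^\star|^2 .$$

This is a function of the type used in [8, 16].

**Convergence Results.**

**Theorem 1.** *For every $k$, the reshuffled variant with $\eta\le1/(11000L+2\mu n)$ satisfies*

$$\mathbb E\,\mathcal L^{e}\le(1+\eta\mu n/2)^{-e}\,\mathcal L^0 .\tag{4}$$

**Theorem 2.** *For every $k$ and every partition, the fixed variant with $\eta\le1/(64kL+2\mu n)$ satisfies (4).*

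**Remark 1 (Convergence rate).** With the largest permitted step sizes, reducing $\mathbb E\mathcal L$ by a factor $\epsilon\le1/2$ costs $O((n+\kappa)\log(1/\epsilon))$ gradients in Theorem 1 and $O((n+k\kappa)\log(1/\epsilon))$ in Theorem 2.

Both theorems follow from two lemmas about a single epoch. Condition on its initial iterate $x_0$ and table $\alpha$, and let $\beta$ be its final table. Put

$$A:=\eta^2n|\alpha-\alpha^\star|^2,\qquad B:=\eta^2n\,\mathbb E|\beta-\alpha^\star|^2,\qquad \Gamma:=\eta\sum_{t<n}\mathbb E D(x_t,x^\star).$$

**Lemma 1.** *If $\eta L\le1/2$, $\eta\mu n\le1/2$ and $16B\le\Gamma+A+B$, then*

$$(1+\eta\mu n/2)\big(\mathbb E\|x_n-x^\star\|^2+3B\big)\le\|x_0-x^\star\|^2+3A .$$

**Lemma 2.** *Assume (3). For every partition, $B\le4k\eta L\,\Gamma$. For a fresh uniformly random partition and $\eta L\le1/24$,*

$$B\le16\eta L\,\Gamma+672\,\eta L\,(A+B).$$

*Proof of Theorems 1 and 2.* For the stated step sizes, Lemma 2 gives $16B\le\Gamma+A+B$. Apply Lemma 1 to each epoch. ∎

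### 4.2 Lower Bounds

**Theorem 3.** *There is an absolute constant $\ell_0$ with the following property. Let $k\ge2$, $\ell\ge\ell_0$, $r:=\lfloor\ell^{1/120}\rfloor$ and*

$$\frac{5000}{L\min\{k,r\}}\le\eta\le\frac1{2\mu\ell}.$$

*For every ordered partition there are $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_n$ in dimension $O(nk)$, and a point $x_0\neq x^\star$, on which the fixed variant behaves as follows. With probability at least $1/2$,*

$$\|x_t-x^\star\|\ge0.9\,\|x_0-x^\star\|\qquad\text{for all }t\le \exp(r/4),$$

*and every snapshot computed by then is at distance at least $\ell^{-1/6}\|x_0-x^\star\|$ from $x^\star$.*

*Proof Sketch.* We implement the three parts of Section 2 on separate time scales. The split $(V_j)$ relaxes much faster than $b$ moves, and $b$ forgets its direction many times within a loop. An induction shows that every refresh writes the intended gradients into almost all entries of its block. Appendix B gives the full proof.

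**Remark 2 (Tuning does not help).** Let $2\le k\le r$, $\ell\ge\ell_0$ and $n\le\kappa\le \exp(r/4)/k$. For every $\eta\le1/L$, some instance makes the fixed variant take $\Omega(k\kappa)$ steps to reduce $\mathbb E\|x_t-x^\star\|^2$ by a factor 3. For $\eta\ge5000/(kL)$ this follows from Theorem 3. For smaller $\eta$, take $f_i=\frac\mu2\|x\|^2$. Theorem 2 achieves this reduction in $O(k\kappa\log n)$ steps, and reshuffling achieves it in $O(\kappa\log n)$.

**Corollary 4.** *Under the conditions of Theorem 3, there is an instance in dimension $O(nk^{n+1})$ on which the shuffled-once variant satisfies, with probability at least $1/2$,*

$$\|x_t-x^\star\|^2\ge0.8\,k^{-n}\|x_0-x^\star\|^2\qquad\text{for all }t\le \exp(r/4).$$

*Proof.* There are at most $k^n$ ordered partitions. For each one, take a relabeled copy of the instance of Theorem 3, and form the direct sum. The algorithm acts on each copy separately, and all copies start at the same distance from their minimizers. Apply Theorem 3 to the copy that matches the drawn partition. ∎

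When $k$ is at most polynomial in $\ell$, this excludes every relative error bound of the form $\mathrm{poly}(n)\exp(-t/\mathrm{poly}(n))$ at these step sizes.

## 5 Conclusion

On problem (1), the rate of $k$-SVRG extends to the heuristic $k_2$-SVRG. It does not extend to a fixed refresh order, which loses a factor of order $k$ in the $L$-dependent step size limit when the inner loops are long.

The exact loss for $k>\ell^{1/120}$ remains open. Our example also depends on averaging, so it does not determine the loss when the snapshot is a single iterate.

# Appendix

## A Proofs for the Upper Bounds

Subtracting from each $f_i$ its tangent at $x^\star$ does not change (2). We may therefore assume $x^\star=0$, $\alpha^\star=0$ and $f_i\ge f_i(0)=0$. Let $D_i$ be defined like $D$, with $f_i$ in place of $f$. We use the standard inequalities

$$\|\nabla f_i(x)\|^2\le2Lf_i(x),\qquad\|\nabla f_i(x)-\nabla f_i(z)\|^2\le LD_i(x,z),\tag{5}$$

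together with $D(x,0)\ge\max\{f(x),\mu\|x\|^2\}$.

Apply a step (2) to two states $(x,\alpha)$ and $(z,\alpha')$, using the same fresh index. Expanding the square and using (5) gives, for $\eta L\le1/2$,

$$\begin{aligned}\mathbb E\|x^+-z^+\|^2&\le\|x-z\|^2-2\eta D(x,z)+2\eta^2LD(x,z)+2\eta^2|\alpha-\alpha'|^2\\&\le\|x-z\|^2-\eta D(x,z)+2\eta^2|\alpha-\alpha'|^2 .\end{aligned}\tag{6}$$

**Proof of Lemma 1.** Write $X_t=\mathbb E\|x_t\|^2$ and $\nu=\eta\mu n$. During the epoch, entry $i$ of the table equals $\alpha_i$ or $\beta_i$. Summing (6) with $z=0$ and $\alpha'=0$ therefore gives

$$X_n\le X_0-\Gamma+2(A+B),\qquad X_n\le X_t+2(A+B)\quad(t<n).$$

The second inequality implies $\Gamma\ge\nu(X_n-2(A+B))$. In the first inequality, bound one half of $\Gamma$ in this way, and the other half by the hypothesis $\Gamma\ge16B-(A+B)$. As $\nu\le1/2$, we obtain

$$(1+\nu/2)X_n\le X_0-8B+3(A+B)=X_0+3A-5B .$$

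The claim follows from $5\ge3(1+\nu/2)$. ∎

**Proof of Lemma 2.** By (5),

$$B\le2L\eta^2\sum_m\mathbb E\sum_{i\in P_m}f_i(\tilde x^m).\tag{7}$$

The inner sum is at most $nf(\tilde x^m)$. By convexity and (3), this is at most $2k\sum_tf(x_t)$, where $t$ ranges over loop $m$. This proves the first claim.

Now let the partition be random. Put $R_m:=P_m\cup\dots\cup P_{k-1}$, and let $F_m$ be the average of the $f_i$ over $R_m$. Given all step indices and $P_0,\dots,P_{m-1}$, the point $\tilde x^m$ is determined and $P_m$ is a uniform subset of $R_m$. Writing $m(t)=\lfloor t/\ell\rfloor$, we get from (7) and (3)

$$B\le4L\eta^2\sum_{t<n}\mathbb EF_{m(t)}(x_t).\tag{8}$$

We compare $F_m$ with $F_0=f$ by repeated halving. Let $k_0=k$ and $k_{p+1}=\lceil k_p/2\rceil$, until the value 1 is reached. Put $s_p=k-k_p$. Note that $k_p/2\le k_{p+1}\le2k_p/3$.

*Step 1: a run without refreshes.* Fix $p$ with $k_p\ge2$, and write $s=s_p$ and $\rho=k_p/k$. For $t\ge s\ell$, let $z_t$ be the run that starts from $x_{s\ell}$, uses the same step indices, and keeps the table of loop $s$ unchanged. Define

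$$c_m:=\eta^2\,\mathbb E\sum_{i\in P_m}\|\beta_i-\alpha_i\|^2,\qquad C_p:=\sum_{m\ge s}\frac{k-m}{k_p}\,c_m .$$

The two tables differ only on blocks $m\ge s$, and on block $m$ for fewer than $(k-m)\ell$ steps. Summing (6) gives

$$\mathbb E\|x_t-z_t\|^2\le2\rho C_p,\qquad\eta\sum_{s\ell\le t<n}\mathbb ED(x_t,z_t)\le2\rho C_p .\tag{9}$$

*Step 2: one halving.* Let $F=F_s$ and $F'=F_{s_{p+1}}$. These are averages over $\rho n$ and at least $\rho n/2$ components, respectively. When $f_i(x_t)$ is linearized at $z_t$, the remainder lies in $[0,D_i(x_t,z_t)]$. Hence

$$(F'-F)(x_t)\le(F'-F)(z_t)+\langle g_t,x_t-z_t\rangle+\frac2\rho D(x_t,z_t),$$

where $g_t:=\nabla(F'-F)(z_t)$.

Given all step indices and $P_0,\dots,P_{s-1}$, the point $z_t$ is determined and $R_{s_{p+1}}$ is a uniform subset of $R_s$. So the first term on the right has mean zero. The variance bound for sampling without replacement and (5) give

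$$\mathbb E\|g_t\|^2\le\frac2{\rho n}\,\mathbb E\,\frac1{|R_s|}\sum_{i\in R_s}\|\nabla f_i(z_t)\|^2\le\frac2{\rho n}\,\mathbb E\Big[4LF(x_t)+\frac{2L}\rho D(x_t,z_t)\Big].$$

Use $\langle g,\delta\rangle\le\frac a2\|g\|^2+\frac1{2a}\|\delta\|^2$ with $a=\eta\rho^2n$, and note that $2\eta L\le1/\rho$. We obtain $\mathbb E(F'-F)(x_t)\le\Delta_p(t)$, where

$$\Delta_p(t):=4\eta L\rho\,\mathbb EF_{s_p}(x_t)+\frac3\rho\,\mathbb ED(x_t,z_t)+\frac{\mathbb E\|x_t-z_t\|^2}{2\eta\rho^2n}\ \ge0 .$$

Set $\Delta_p(t)=0$ for $t<s_p\ell$.

*Step 3: summation.* Define

$$Q:=\eta\sum_{t<n}\Big(\mathbb Ef(x_t)+\sum_p\Delta_p(t)\Big).$$

Telescoping Step 2 shows that, for every $p$ and every $t\ge s_p\ell$, the bracket is at least $\mathbb EF_{s_p}(x_t)$. Together with (9), this gives

$$\eta\sum_t\Delta_p(t)\le4\eta L\frac{k_p}k\,Q+7C_p .$$

The geometric decay of $k_p$ implies $\sum_pk_p/k\le3$ and $\sum_pC_p\le3\sum_mc_m\le6(A+B)$. Thus $Q\le\Gamma+12\eta LQ+42(A+B)$, and so $Q\le2\Gamma+84(A+B)$.

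Finally, for given $m$ take the largest $p$ with $s_p\le m$. Then $R_m\subseteq R_{s_p}$ and $|R_m|\ge|R_{s_p}|/2$, so $F_m\le2F_{s_p}$. Now (8) gives $B\le8\eta LQ$, which proves the second claim. ∎

## B Proof of the Lower Bound

We prove Theorem 3. Set

$$K=\min\{k,r\},\qquad\varepsilon=10^{-3},\qquad h=r^{-18},\qquad N=r^{56},\qquad T=r^{57}.$$

It suffices to treat $\eta=1$ with components that are $5000/K$-smooth and $1/N$-strongly convex, for arbitrary weights satisfying (3). Indeed, dividing these components by $\eta$ gives the theorem, because $1/(N\eta)\ge2\mu\ell/N\ge\mu$.

The symbols $O(\cdot)$ and $o(1)$ refer to $r\to\infty$, uniformly in $k$ and in time. For vectors they bound the norm.

### B.1 Construction

**Groups and slots.** Merge consecutive blocks into groups $G_0,\dots,G_{K-1}$, each made of $\lfloor k/K\rfloor$ or $\lceil k/K\rceil$ blocks. We use *labels* $j\in\{0,\dots,2K-1\}$, added modulo $2K$, and put

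$$q_j:=n/|G_{j\bmod K}|\in[K/2,2K].$$

A component $i\in G_g$ has two *slots*, $(i,g)$ and $(i,g+K)$.

Number the epochs from 0. A loop that refreshes part of $G_g$ has *target* $g$ in even epochs and $g+K$ in odd epochs. The *hot* slot of $i\in G_g$ is initially $(i,g+K)$. When $i$ is refreshed in a loop with target $j$, its hot slot becomes $(i,j)$. During a loop with target $j^*$, we therefore have:

$$\begin{aligned}&\text{no slot with label }j^*+1,\dots,j^*+K-1\text{ is hot;}\\&\text{every slot with label }j^*+K+1,\dots,j^*+2K-1\text{ is hot.}\end{aligned}\tag{10}$$

**Variables.** Let $x=(y,u,v,w)$, where:

- $y$ and $u$ have one coordinate per slot, and $y$ has one spare coordinate;
- $v=(v_j)_j$, and each $v_j$ consists of a scalar $v_{j,0}$ followed by a vector of the dimension of $y$;
- $w$ is a scalar, needed only for the start.

We use the rescaled variables

$$Y=\frac{20y}{\sqrt N},\qquad U=\frac{300\sqrt K\,u}{\sqrt N},\qquad V=\sqrt{\frac h\varepsilon}\,v,\qquad W=\frac w{r^3},\qquad b=(1,Y).$$

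The part of $U$ with label $j$ is denoted by $U^j$.

**Functions.** Let $H(z)=r^2\|z\|^2/2$ for $\|z\|\le r^{-2}$, and $H(z)=\|z\|-r^{-2}/2$ otherwise. This function is convex, 1-Lipschitz and $r^2$-smooth. Let $\chi$ vanish on $(-\infty,-\frac12]$ and satisfy $\chi'(s)=\min\{1,(s+\frac12)_+\}$. Define

$$C(V,Y,U):=\frac12\Big\|\sum_jV_j-b\Big\|^2+\frac1{2r^2}\sum_j\Big(\big\|(V_j,U^{j+1},U^{j+K-1})\big\|-20\Big)_+^2+\frac{\|V\|^2}{2r^4},$$

$$a_{ij}(x):=10V_{j,0}-1+\frac{y_{ij}+u_{ij}}{\varepsilon q_j}+\mathbf 1_{\{j\ge K\}}W .$$

For $i\in G_g$, the component is

$$f_i(x):=\underbrace{\frac{\|y\|^2+\|u\|^2}{2N}+\frac{w^2}{2r^3}+\varepsilon C}_{\text{common part}}+\sum_{j\in\{g,g+K\}}\varepsilon q_j\Big[H(V_j)+\chi\big(a_{ij}-H(V_j)\big)\Big].$$

We call $\chi'(a_{ij}-H(V_j))\in[0,1]$ the *switch* of slot $(i,j)$. It equals the derivative of the last sum with respect to $y_{ij}$, and also with respect to $u_{ij}$.

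**Convexity and smoothness.** The map $(p,a)\mapsto p+\chi(a-p)$ is convex and nondecreasing in both arguments. The middle terms of $C$ are multiples of squared distances to a ball. So $f_i$ is convex, and its quadratic terms give strong convexity $\min\{1/N,r^{-3},hr^{-4}\}=1/N$.

The common part is $O(r^{-3})$-smooth. The two slot terms involve disjoint coordinates, and each has smoothness at most

$$q_jhr^2+\varepsilon q_j\sup_x\|\nabla_x(a_{ij}-H(V_j))\|^2\le\frac2{\varepsilon q_j}+O(r^{-5}).$$

Since $2/(\varepsilon q_j)\le4000/K$, each $f_i$ is $5000/K$-smooth.

### B.2 The Optimal Split

Let $\Phi(V;Y,U):=\sum_jH(V_j)+C(V,Y,U)$. As a function of $V$, it is $r^{-4}$-strongly convex and $2r^2$-smooth. Denote its minimizer by $\hat V(Y,U)$. The gradient $\nabla_V\Phi$ is $\sqrt{2K}$-Lipschitz in $Y$ and $2r^{-2}$-Lipschitz in $U$. Therefore

$$\|\hat V(Y,U)-\hat V(Y',U')\|\le r^4\sqrt{2K}\,\|Y-Y'\|+2r^2\|U-U'\| .\tag{11}$$

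**Lemma 3.** *Let $13\le\|b\|\le16$.*

*(a) We have $\hat V_j=\lambda_jb$ with $\lambda_j>0$, $\sum_j\lambda_j<1$ and $\|b-\sum_j\hat V_j\|\le1+o(1)$.*

*(b) Suppose that $\|U^{j^*+d}\|\le1$ for $0<d<K$, and $\|U^{j^*+d}\|\ge40$ for $K<d<2K$. Then $\lambda_{j^*}\ge0.305$ and $\lambda_{j^*+K}=o(1)$.*

*Proof.* Put $P=b-\sum_j\hat V_j$ and $s_j=\|\hat V_j\|$. The optimality conditions read

$$\Big(\frac1{\max\{s_j,r^{-2}\}}+\gamma_j+r^{-4}\Big)\hat V_j=P,\qquad\gamma_j:=r^{-2}\Big(1-\frac{20}{\|(\hat V_j,U^{j+1},U^{j+K-1})\|}\Big)_+ .$$

So every $\hat V_j$, and hence $b$, is a positive multiple of $P$. Taking norms gives

$$\|P\|=\min\{1,r^2s_j\}+(\gamma_j+r^{-4})s_j\qquad\text{for all }j.\tag{12}$$

Since $s_j\le16$, this proves (a).

In case (b) we have $\gamma_{j^*}=0$, because $16^2+2<20^2$. By (12), $s_{j^*}$ is then the largest of the $s_j$, and $\|P\|\le1+16r^{-4}$.

Let $j=j^*+d$ with $2\le d\le2K-2$. One of $d+1$ and $d+K-1$ lies strictly between $K$ and $2K$, so $\gamma_j\ge r^{-2}/2$. Now (12) forces $s_j\le32r^{-2}$. This covers $j=j^*+K$.

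Only three labels remain, so $3s_{j^*}\ge\|b\|-1-o(1)$. Hence $\lambda_{j^*}\ge4/13-o(1)\ge0.305$. ∎

**Minimizer and starting point.** Take $y=u=0$, $w=0$ and $V_j=((r^2+2K+r^{-4})^{-1},0)$ for all $j$. At this point all switches vanish and $\nabla f=0$, so it is $x^\star$.

Let $y_0$ be supported on the spare coordinate with $\|y_0\|^2=N/2$. Put $u_0=0$ and $W_0=20$, and start $V$ at $\hat V(Y_0,0)$. Then

$$\|x_0-x^\star\|^2=(1+o(1))N/2 .\tag{13}$$

By Lemma 3(a), at $x_0$ we have $a_{ij}-H(V_j)\ge3$ for $j\ge K$, and $a_{ij}-H(V_j)\le-1+o(1)$ for $j<K$. So initially the hot switches equal 1 and all others equal 0.

### B.3 The Dynamics

From now on $V_t$ denotes the whole vector $V$ at time $t$, with parts $V_{t,j}$, and $\hat V_t:=\hat V(Y_t,U_t)$.

A component $i$ is *defective* unless, at $\theta_i$, its hot switch equals 1 and its other switch equals 0. Time $t$ is *regular* if:

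- **(R1)** $13\le\|b_t\|\le16$ and $\|u_t\|\le\sqrt N$;
- **(R2)** $|W_t-20(1-r^{-3})^t|\le r^{-1/2}$;
- **(R3)** $\|V_t-\hat V_t\|\le1/r$;
- **(R4)** every block has at most $2Nr^2$ defective components.

Time 0 is regular. Let $\tau$ be the first time that is not. At all times before $\tau$, Lemma 3(a) gives

$$\|y\|,\|u\|\le\sqrt N,\qquad\|V\|\le17,\qquad\Big\|\sum_jV_j-b\Big\|\le2,\qquad|W|\le21 .\tag{14}$$

These constraints are convex, so the snapshots satisfy them too.

Step $t$ is *bad* if at least one of the following holds, and *good* otherwise:

- $t<r^4$;
- $i_t$ is defective;
- $i_t$ occurred in the previous $T$ steps;
- a coordinate of $y_t$ or $u_t$ in a slot of $i_t$ exceeds $1/r$ in absolute value.

In a good step $t<\tau$, both switches of $i_t$ vanish at $x_t$. Indeed, by (R1)–(R3) and Lemma 3(a),

$$a_{i_tj}(x_t)-H(V_{t,j})\le10\lambda_j-1-13\lambda_j+o(1)<-\tfrac12 .$$

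Let $e_t$ be the unit vector of the hot slot of $i_t$ if step $t$ is good, and $e_t=0$ otherwise. Let $I_t$ be the indicator that step $t$ is bad. For $t<\tau$, the update (2) reads

$$\begin{aligned}
y_{t+1}&=(1-1/N)\,y_t+e_t+\xi^y_t+\pi^y_t,\\
u_{t+1}&=(1-1/N)\,u_t+e_t+\xi^u_t+\pi^u_t,\\
W_{t+1}&=(1-r^{-3})\,W_t+\xi^W_t+O(r^{-5}),\\
V_{t+1}&=V_t-h\nabla_V\Phi(V_t;Y_t,U_t)+\xi^V_t+O(hK)I_t .
\end{aligned}\tag{15}$$

The terms $\xi$ are martingale differences:

- $\xi^y$ and $\xi^u$ are the contributions of the common part to $\alpha_{i_t}-\bar\alpha$. By (14), they are $O(N^{-1/2})$.
- $\xi^W$ is the rescaled $w$-coordinate of $\alpha_{i_t}-\bar\alpha$, which is $O(r^{-3})$.
- $\xi^V$ consists of the rescaled $v$-part of $\alpha_{i_t}-\bar\alpha$ and the sampling error of the terms $q_jH(V_j)$. It is $O(hK)$.

The terms $\pi$ collect the gradient of $\varepsilon C$ at $x_t$, the mean of the stored switches, and the switches in bad steps. By (14),

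$$\begin{aligned}\|\pi^y_t\|&\le40\varepsilon/\sqrt N+\sqrt{2/n}+O(I_t),\\ \|\pi^u_t\|&\le O(Kr^{-2})/\sqrt N+\sqrt{2/n}+O(I_t).\end{aligned}\tag{16}$$

We set all $\xi_t=0$ for $t\ge\tau$.

**Lemma 4.** *With probability at least $1/2$, the following hold at all times up to $\exp(r/4)$.*

*(i) The sums $M_t:=\sum_{s<t}(1-a)^{t-1-s}\xi_s$, formed for $y,u,W,V$ with $a=1/N,\ 1/N,\ r^{-3},\ h$ respectively, satisfy*

$$M^y_t,\,M^u_t=O(\sqrt r),\qquad M^W_t=O(1/r),\qquad M^V_t=O(r^{-15/2}).$$

*(ii) Any $T$ consecutive steps contain at most $2r^4$ bad steps before $\tau$.*

*(iii) Any $N$ consecutive steps sample each group at least $N/(4K)$ times.*

*Proof.* For (i) we use [15, Theorem 3.5]. It states that if martingale differences in a Hilbert space satisfy $\|d_s\|\le c_s$, then

$$\Pr\Big[\Big\|\sum_sd_s\Big\|\ge z\Big(\sum_sc_s^2\Big)^{1/2}\Big]\le2\exp(-z^2/2).$$

Take $z=\sqrt r$ and use $\sum_{s\ge0}(1-a)^{2s}\le1/a$.

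For (ii), at most $2Nr^2$ coordinates of $(y_t,u_t)$ exceed $1/r$ in absolute value. Together with (R4), this shows that a step with $r^4\le t<\tau$ is bad with conditional probability at most $p:=(T+4Nr^2)/\ell\le5r^{-62}$. A window of length $T$ thus contains $r$ such bad steps with probability at most $(Tp)^r\le(5r^{-5})^r$.

For (iii), Chernoff's bound gives failure probability at most $K\exp(-N/(16K))$ per window.

The total failure probability is $O(\exp(r/4-r/2))$, which is below $1/2$. ∎

**Lemma 5.** *On the event of Lemma 4, every time $t\le \exp(r/4)$ is regular. Every snapshot computed by then in a loop with target $j^*$ has $\tilde V_{j^*,0}\ge0.3$.*

*Proof.* Suppose that all times before $t$ are regular. Then (15) holds for all earlier steps, so the estimates below are valid at all times up to $t$. By (ii), for $1/N\le a\le1$,

$$\sum_{s<t}(1-a)^{t-1-s}I_s=O(r^4).\tag{17}$$

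*Conditions (R1) and (R2).* Let $S_t:=\sum_{s<t}(1-1/N)^{t-1-s}e_s$. Unrolling (15) and using (i), (16) and (17), we get

$$\Big\|Y_t-(1-1/N)^tY_0-\frac{20S_t}{\sqrt N}\Big\|\le0.8+o(1),\qquad U_t=\frac{300\sqrt K\,S_t}{\sqrt N}+O(r^{-1/2}).\tag{18}$$

The terms of $S_t$ from the last $T$ steps are orthogonal, because good steps within this window have distinct indices. The older terms have total norm at most $N\exp(-r)$. With (17), this gives

$$\|S_t\|^2=\frac N2\big(1-(1-1/N)^{2t}\big)+O(r^4).$$

Since $y_0\perp S_t$, the norm $\|Y_t\|$ is within $0.8+o(1)$ of $20/\sqrt2$. Also $\|u_t\|^2\le(\frac12+o(1))N$. This proves (R1). Unrolling the equation for $W$ gives (R2), with error $O(1/r)$.

*Condition (R3).* Put $Z_s=V_s-M^V_s$. By (15) and the smoothness of $\Phi$,

$$Z_{s+1}=Z_s-h\nabla_V\Phi(Z_s;Y_s,U_s)+O(hr^2\|M_s^V\|)+O(hK)I_s .$$

The gradient step contracts towards $\hat V_s$ by the factor $1-hr^{-4}=1-r^{-22}$. One step changes $y$ and $u$ by $O(1)$, so (11) gives $\|\hat V_{s+1}-\hat V_s\|=O(r^{-47/2})$. By (i), the term $hr^2\|M_s^V\|$ is also $O(r^{-47/2})$. Hence

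$$\|Z_{s+1}-\hat V_{s+1}\|\le(1-r^{-22})\|Z_s-\hat V_s\|+O(r^{-47/2})+O(r^{-17})I_s .$$

Since $Z_0=\hat V_0$, (17) and (i) give $\|V_t-\hat V_t\|=O(r^{-3/2})$. This proves (R3).

*Condition (R4).* We need only consider the case where a loop ends at time $t$. Let $j^*$ be its target and $\tilde x$ its snapshot.

We first show that the target carries a constant share of $b$. Let $s$ be a time in this loop, at least $T$ steps after its start. If label $j$ has no hot slot, then the part $S_s^j$ contains only terms older than $T$ steps, and (18) gives $\|U_s^j\|=o(1)$. If all slots with label $j$ are hot, then (ii), (iii) and $(1-1/N)^{2N}\ge1/8$ give

$$\|S^j_s\|^2\ge\frac18\Big(\frac N{4K}-2r^4\Big)\ge\frac N{36K},$$

so that $\|U_s^j\|\ge50-o(1)$. By (10), Lemma 3(b) applies at time $s$. The first $T$ steps of the loop have total weight at most $2T/\ell=o(1)$. Averaging and using (R3), we find

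$$\tilde V_{j^*,0}\ge0.3,\qquad\tilde V_{j^*+K}=o(1).\tag{19}$$

Next we show that the other coordinates of $\tilde V_{j^*}$ largely average out. Up to $o(1)$, they form the vector $\sum_s\omega'_sY_s$, where $\omega'_s:=\omega_s\lambda_{j^*}(s)\in[0,2/\ell]$ and $\sum_s\omega'_s\le1$.

The vector $\sum_s\omega'_sS_s$ has 1-norm at most $N$. Good steps with the same index are more than $T$ apart, so each of its coordinates is at most $(2N/\ell)(\ell/T+3)=O(1/r)$. Its Euclidean norm is therefore $O(\sqrt{N/r})$. The term with $Y_0$ in (18) contributes $O(N/\ell)$ to the average. Thus

$$\Big\|\sum_s\omega'_sY_s\Big\|\le0.8+o(1),\qquad\text{and so}\qquad H(\tilde V_{j^*})\le\tilde V_{j^*,0}+0.8+o(1).\tag{20}$$

Finally, (R2) and (3) give $\tilde W=o(1)$. By (14), all but at most $2Nr^2$ components of the refreshed block have all their coordinates of $\tilde y$ and $\tilde u$ bounded by $1/r$. For such a component $i$, (19) and (20) give

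$$a_{ij^*}(\tilde x)-H(\tilde V_{j^*})\ge9\cdot0.3-1.8-o(1)>\tfrac12,$$

$$a_{i,j^*+K}(\tilde x)-H(\tilde V_{j^*+K})\le-1+o(1)<-\tfrac12 .$$

So its new hot switch equals 1 and its other switch equals 0. This proves (R4) and completes the induction. ∎

**Proof of Theorem 3.** Work on the event of Lemma 4, and let $t\le\exp(r/4)$. By Lemma 5, $\|Y_t\|^2\ge168$. Since $\|Y_0\|^2=200$, (13) gives

$$\|x_t-x^\star\|^2\ge\|y_t\|^2\ge(0.84-o(1))\|x_0-x^\star\|^2\ge0.81\,\|x_0-x^\star\|^2 .$$

For a snapshot, Lemma 5 gives $\|\tilde x-x^\star\|\ge(0.3-r^{-2})\sqrt{\varepsilon/h}\ge r^8$. On the other hand, $\|x_0-x^\star\|\le r^{28}$. The ratio is at least $r^{-20}\ge\ell^{-1/6}$. ∎
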